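# Minimax Exponents and Efficiency Thresholds for Integral Functionals of the Error Density in Nonparametric Regression with Known Design Density

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider regression with an $\alpha$-Hölder regression function on $[0,1]^d$, a known design density bounded away from zero and infinity, and independent subexponential errors whose density $f$ has smoothness $s$. We determine, up to logarithmic factors, the minimax rate for estimating $\int (f^{(k)})^2$, for all $d$, all $\alpha>0$ and all $s>k$. Boundary cases apart, we also find the smoothness that is necessary and sufficient for efficient estimation of these functionals and of every nonconstant smooth functional $\int\varphi(F,f)$. When $1<\alpha<d$, the answers can depend on $\alpha$ and $d$ separately, and not only on their ratio.

key words: efficiency, error density, integral functionals, minimax rate, U–statistics

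running headline: Functionals of the error density

## 1 Introduction

We study the estimation of integral functionals of a density that is seen only through a regression. Three standard examples are

$$T_1(F)=\int_{\mathbb R}(f')^2dx,\qquad T_2(F)=\int_{\mathbb R}a'(F)f^2dx,\qquad T_3(F)=\int_{\mathbb R}f^2dx. \tag{1}$$

Building on Levit (1978), Giné & Mason (2008) prove that kernel estimators of such functionals are asymptotically normal, uniformly in the bandwidth, when a sample from $f$ is observed. One of their motivations is that $T_2$ and $T_3$ determine the variance of rank estimators in regression. The same is true of local rank estimators (Wang, Kai & Li (2009)). In these applications $f$ is the error density, and no sample from it is available. We therefore assume that the data are i.i.d. pairs $(Z_i,Y_i)$ with

$$Y_i=m(Z_i)+X_i,\qquad i=1,\dots,n. \tag{2}$$

Here $Z_i\in[0,1]^d$, the unknown function $m$ has smoothness $\alpha$, and $X_i$ is independent of $Z_i$, with distribution function $F$ and a density $f$ of smoothness $s$. We consider

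$$\theta_k(F)=\int_{\mathbb R}(f^{(k)}(x))^2dx\qquad\text{and}\qquad T(F)=\int_{\mathbb R}\varphi(F(x),f(x))\,dx. \tag{3}$$

For smooth $a$, these include all the examples in (1).

The obvious procedure is to treat residuals as errors. The natural bound on the resulting bias for $T_3$ is $\|\hat m-m\|_\infty^{2\min(s,1)}$. With the usual estimators of $m$, this is $o(n^{-1/2})$ only if $\alpha>d/2$ and $s>1/2+d/(4\alpha)$. We show that much less is needed. Suppose that the design density is known and the conditions of Section 2 hold. Then every smooth $T$ can be estimated as efficiently as if the errors were observed, provided that $\alpha>d/4$ and $s>s_0^*$, where

$$s_0^*=\begin{cases}\dfrac14\Big(1+\dfrac d\alpha\Big)&\text{if }\alpha\le1\text{ or }\alpha\ge d,\\[3mm] \min\Big\{\dfrac{d+1}{4(d+2)}\Big(2+\dfrac d\alpha\Big),\ \dfrac d{2\alpha}\Big\}&\text{if }1<\alpha<d.\end{cases} \tag{4}$$

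If $\alpha<d/4$ or $s<s_0^*$, no nonconstant $T$ can be estimated uniformly at rate $n^{-1/2}$. For instance, $s_0^*=3/4$ for $(\alpha,d)=(1,2)$, while $s_0^*=5/6$ for $(\alpha,d)=(2,4)$, although $m$ is estimated at the same rate in both cases. For $\theta_k$ we find the minimax exponent for all values of the parameters.

For direct observations, the theory is due to Hall & Marron (1987), Bickel & Ritov (1988), Birgé & Massart (1995) and Laurent (1996), among others. Work on the error law in (2) has mainly given sufficient conditions for residuals to be usable. See Efromovich (2005) for the density, and Müller, Schick & Wefelmeyer (2009), who assume $\alpha>3d/2$, for the distribution function. Rough regression functions have been studied in connection with the error variance. The rate $n^{-4\alpha/(4\alpha+d)}$ appears there in Robins *et al.* (2008), Shen *et al.* (2020) and Aronow & Lopatto (2026). We know of no earlier minimax result for the functionals (3) in model (2).

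Several of our tools have precedents. Second order U–statistics with projection kernels are used by Laurent (1996) and Robins *et al.* (2008). Proposition 2 below uses a truncated form of the minimum error entropy criterion of Erdogmus & Principe (2002). Proposition 3 is related to the deconvolution of residuals in El Karoui & Purdom (2018).

The main difficulty is the lower bound. We reduce the regression experiment to one in which observations are seen modulo $2\pi$. The reduction splits a Gaussian vector in a way familiar from lattice cryptography (Kim *et al.* (2023)). We then integrate out a Gaussian field one scale at a time, as is done in the renormalization of the sine-Gordon model (Benfatto, Gallavotti & Nicolò (1982)).

Section 2 states the results. Sections 3 and 4 construct the estimators, and Section 5 proves the lower bounds. Standard facts are collected in an Appendix.

## 2 The minimax exponent and the efficiency threshold

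Fix $\alpha,s,B>0$. Our assumptions are as follows.

**Condition I.** The law $\mu$ of $Z_i$ is known, and has a density on $[0,1]^d$ that is bounded away from zero and infinity.

**Condition II.** The function $m$ lies in the Hölder ball $\mathcal M$. That is, its partial derivatives of order less than $\alpha$ are bounded by $B$, and those of the highest such order $l$ are Hölder of order $\alpha-l$ with constant $B$.

**Condition III.** $Ee^{|X_1|/B}\le2$. With $l$ the largest integer less than $s$, and for $q=2$ and $q=\infty$,
$$\|f^{(j)}\|_q\le B\quad(0\le j\le l),\qquad \|f^{(l)}(\cdot+v)-f^{(l)}\|_q\le B|v|^{s-l}\quad(v\in\mathbb R).$$

**Condition IV.** The function $\varphi(u,y)$ is infinitely differentiable on $\mathbb R^2$, is not identically zero on $[0,1]\times[0,\infty)$, and satisfies $\varphi(u,0)=\varphi_1(u,0)=0$. The subscripts $0$ and $1$ denote derivatives in $u$ and $y$.

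Every nonconstant functional $\int\chi(F,f)\,dF$ with smooth $\chi$ satisfies Condition IV up to an additive constant: take $\varphi(u,y)=y\{\chi(u,y)-\chi(u,0)\}$. The functionals (3) are translation invariant, so the errors need not be centered.

Define

$$\begin{gathered}\kappa_0=\frac{\alpha}{2\alpha+d},\qquad \kappa_1=\frac2{4s+1+d/\alpha},\qquad \kappa_2=\frac{2+d(\alpha-1)/(2\alpha+d)}{4s+1+d},\\ \kappa_3=\frac1{2s+d/\alpha},\qquad\kappa_4=\frac2{4s+1},\end{gathered}$$

and set

$$\kappa=\begin{cases}\min\{\kappa_1,\max(\kappa_2,\kappa_3)\}&\text{if }4s<3+d/\alpha,\\ \min\{\kappa_0,\kappa_4\}&\text{if }4s\ge3+d/\alpha,\end{cases}\qquad \gamma_k=\min\Big\{\frac12,\ \frac{4\alpha}{4\alpha+d},\ 2(s-k)\kappa\Big\}. \tag{5}$$

We write $L=\log n$. Suprema over $(m,f)$ refer to Conditions II and III.

**Theorem 1.** *Assume Conditions I–III. Let $k\ge0$ be an integer and let $s>k$. There are a constant $C$ and estimators $\hat\theta$ such that*

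$$\sup_{m,f}P\{|\hat\theta-\theta_k(F)|>L^Cn^{-\gamma_k}\}\to0. \tag{6}$$

*If $B$ is large enough then, with the infimum taken over all estimators,*

$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{m,f}P\{|\hat\theta-\theta_k(F)|>L^{-C}n^{-\gamma_k}\}\ge\tfrac12. \tag{7}$$

*Under Condition IV, (7) also holds for $T$, with exponent $\gamma_0$.*

When the errors are observed, the efficient influence function is $\ell_F-E\ell_F(X_1)$. For $\theta_k$ we have $\ell_F=2(-1)^kf^{(2k)}$, and for $T$
$$\ell_F(x)=\varphi_1(F(x),f(x))+\int_x^\infty\varphi_0(F(y),f(y))\,dy.$$
Let $s_0^*$ be as in (4), and let
$$s_k^*=\max\Big\{2k+\frac14,\ k+\frac12+\frac d{4\alpha}\Big\},\qquad k\ge1.$$

**Theorem 2.** *Assume Conditions I–III. Let $\Phi=\theta_k$, or let $\Phi=T$ with $k=0$ and Condition IV.*

*(a) If $\alpha>d/4$ and $s>s_k^*$, there are estimators such that, uniformly in $(m,f)$,*

$$\hat\Phi-\Phi(F)=\frac1n\sum_{i=1}^n\{\ell_F(X_i)-E\ell_F(X_1)\}+o_P(n^{-1/2}). \tag{8}$$

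*(b) Let $s>k$ and let $B$ be large enough. If $\alpha<d/4$ or $s<s_k^*$, then $\gamma_k<1/2$ and no estimator is uniformly $\sqrt n$-consistent.*

**Remark 1.** The number $\omega=n^\kappa$ is the highest frequency at which the energy of $f$ can be measured. The five exponents have the following meaning.

- The exponent $\kappa_4$ is that of direct observation.
- The quantity $n^{-\kappa_0}$ is the usual error in estimating $m$.
- Frequencies above $n^{\kappa_0}$ are blurred in the residuals, but survive in pairs whose covariates are within $\omega^{-1/\alpha}$ of each other. This gives $\kappa_1$.
- If $\alpha>1$, the pairs must also be within $1/(\omega|\nabla(m-\hat m)|)$. This gives $\kappa_2$.
- Up to frequency $n^{\kappa_3}$, the oscillations of $f$ can be strong enough to locate $m$ to within $1/\omega$.

We record some arithmetic. The inequality $4s<3+d/\alpha$ is equivalent to $\kappa_1>\kappa_0$. Moreover,

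$$\kappa_2-\kappa_0=\frac{4s+1+d/\alpha}{4s+1+d}(\kappa_1-\kappa_0),\qquad \kappa_3>\kappa_0\iff s<1,\qquad\kappa_3<\kappa_1\iff\alpha<d. \tag{9}$$

For $j=1,2,3$, the sign of $2s\kappa_j-1/2$ is that of $s-s_j$, where
$$s_1=\frac14\Big(1+\frac d\alpha\Big),\qquad s_2=\frac{d+1}{4(d+2)}\Big(2+\frac d\alpha\Big),\qquad s_3=\frac d{2\alpha}.$$
We have $s_2>s_1$ if and only if $\alpha>1$, and $s_3>s_1$ if and only if $\alpha<d$. Thus $s_0^*=\max\{s_1,\min(s_2,s_3)\}$.

In the second case of (5), $2s\kappa>1/2$ and $s>s_0^*$. In the first case with $k\ge1$, $2(s-k)\kappa<1/2$ and $s<s_k^*$. The other two combinations are read off from (5). Hence $2(s-k)\kappa-1/2$ always has the sign of $s-s_k^*$. In particular, Theorem 2(b) follows from (7).

In the proofs, $c$ and $C$ are positive constants that do not depend on $n$, $m$ or $f$. We write $U_n\lesssim v_n$ if, for some $C$, $|U_n|\le L^Cv_n$ with probability tending to one. All asymptotic statements are uniform in $(m,f)$. A dyadic number is a power of $2$. We put
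$$r_n=n^{-4\alpha/(4\alpha+d)},\qquad\epsilon=Ln^{-\kappa_0}.$$

## 3 The functionals $\theta_k(F)=\int(f^{(k)}(x))^2dx$

By moving $EX_1$ into $m$ and enlarging $B$, we may assume in Sections 3 and 4 that $EX_1=0$. Let $\psi$ be the characteristic function of $f$. Condition III and Plancherel's identity, applied on dyadic shells, give

$$\int_{|t|>\tau}t^{2j}|\psi(t)|^2dt\le C\tau^{2j-2s},\qquad\tau\ge1,\quad0\le j<s. \tag{10}$$

Set aside three blocks of $n_0=\lfloor n/L\rfloor$ observations. The first two are used to build a pilot estimator $\hat m\in\mathcal M$. Number the observations outside the blocks $1,\dots,N$, and let $P_N$ be their empirical measure.

Put $\Delta=m-\hat m$ and $e_i=Y_i-\hat m(Z_i)$. Given the blocks, $(Z_i,e_i)$ has density
$$p(z,y)=f(y-\Delta(z))\le B$$
with respect to $\mu(dz)\,dy$. Its Fourier transform in $y$ is $\psi(t)e^{\mathrm it\Delta(z)}$, whose modulus does not involve $\Delta$.

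For dyadic $h<1$, let $\Pi_h$ be the orthogonal projection in $L_2(\mu)$ onto the functions that are polynomials of degree less than $\alpha$ on each dyadic cube of side $h$. Let $\Pi_1$ be the projection onto constants. The kernels of these projections satisfy $\Pi_h(z,z)\le Ch^{-d}$.

For a cutoff $\omega\ge1$ and an even bandwidth function $h(t)$, define

$$\hat\theta_k=\frac1{N(N-1)}\sum_{i\ne j}\frac1{2\pi}\int_{-\omega}^{\omega}t^{2k}e^{\mathrm it(e_i-e_j)}\Pi_{h(t)}(Z_i,Z_j)\,dt. \tag{11}$$

Let $A$ be the orthogonal projection in $L_2(\mu(dz)\,dy)$ that acts at frequency $t$ as $A_t=1\{|t|\le\omega\}\Pi_{h(t)}$. Put
$$\mathcal B_k=\frac1{2\pi}\int t^{2k}|\psi(t)|^2\|(I-A_t)e^{\mathrm it\Delta}\|^2_{L_2(\mu)}dt,\qquad\mathcal V_k=\frac1{n^2}\int_{-\omega}^\omega t^{4k}h(t)^{-d}dt.$$
We shall also use $\mathcal B_k$ with $k=-1$.

**Lemma 1.** *For every $k\ge0$,*

$$\hat\theta_k=\frac1{2\pi}\int t^{2k}|\psi(t)|^2\|A_te^{\mathrm it\Delta}\|^2_{L_2(\mu)}dt+S_{n,k}+O_P(\mathcal V_k^{1/2}),\qquad S_{n,k}\lesssim\frac{1+\omega^{2k-s}}{\sqrt n}. \tag{12}$$

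*If $s>k$, the first term equals $\theta_k(F)-\mathcal B_k$. If $s>2k$ and $\mathcal B_k=o_P(1)$, then $S_{n,k}$ equals the right side of (8).*

*Proof.* Condition on the blocks. The kernel in (11) is that of the operator $\Lambda A$, where $\Lambda=(-\partial_y^2)^k$. Formula (12) is its Hoeffding decomposition, with $S_{n,k}=2(P_N-P)(\Lambda Ap)$.

Since $p\le B$, Plancherel's identity bounds the second moment of the kernel by $Cn^2\mathcal V_k$. This controls the degenerate part. Similarly,
$$P(\Lambda Ap)^2\le C\int_{-\omega}^\omega t^{4k}|\psi|^2dt\lesssim1+\omega^{4k-2s},$$
because all our cutoffs are bounded by a power of $n$.

If $s>2k$, then $2\Lambda p(Z_i,e_i)=\ell_F(X_i)$. By (10), $\|\Lambda(I-A)p\|_2^2\le\tau^{2k}\mathcal B_k+C\tau^{4k-2s}$ for every $\tau\ge1$. The last assertion follows. q.e.d.

We shall always have $\omega\le n^{\kappa_4}$. Then $\omega^{2s}\le n$, so that $S_{n,k}\lesssim n^{-1/2}+\omega^{-2(s-k)}$.

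By Fact A1 there is a pilot $\hat m\in\mathcal M$ with $\|\Delta\|_\infty\le\epsilon$ with probability tending to one. We call it the *standard pilot*, and work on this event when we use it.

**Lemma 2.** *For the standard pilot, all dyadic $h\le1$ and all $t$,*
$$\|(I-\Pi_h)e^{\mathrm it\Delta}\|_{L_2(\mu)}\le Ch^\alpha\big(|t|+1\{\alpha>1\}\,|t|^\alpha\epsilon^{\alpha-1}\big).$$

*Proof.* If $\alpha\le1$ or $h=1$, approximate by a constant on each cube. Otherwise put $x=h\max\{|t|^{1/\alpha},|t|\epsilon^{1-1/\alpha}\}$. We need the bound $Cx^\alpha$, so we may assume that $x\le1$.

By interpolation, the derivatives of $\Delta$ of order $j<\alpha$ are bounded by $C\epsilon^{1-j/\alpha}$. On a cube of side $h$, Taylor's formula therefore gives
$$t\Delta=\text{const}+\sum_{1\le j<\alpha}H_j+O(x^\alpha),\qquad|H_j|\le C|t|\epsilon^{1-j/\alpha}h^j,$$
where $H_j$ is a homogeneous polynomial of degree $j$.

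The inequality $|t|\epsilon^{1-j/\alpha}h^j\le x^j$ holds at $j=1$ and at $j=\alpha$. Both sides are log-linear in $j$, so it holds in between. Expand $\exp(\mathrm i\sum H_j)$ and keep the terms of degree less than $\alpha$. The discarded terms sum to $O(x^\alpha)$. q.e.d.

We need three constructions. The first compares nearby observations, at a distance that depends on the frequency.

**Proposition 1.** *Let $s>k$, $\rho=r_n+n^{-2(s-k)\min(\kappa_1,\kappa_2)}$ and $\omega=\rho^{-1/(2(s-k))}$. Use the standard pilot, and take $h(t)^{-d}\asymp n^2\rho^2(1+|t|)^{-4k-1}$. Then $\mathcal B_k\lesssim\rho$ and $\mathcal V_k\lesssim\rho^2$. If $k=0$, then also $\mathcal B_{-1}\lesssim\rho$.*

*Proof.* The choice of $h(t)$ is possible because $n^2\rho^2\omega^{-4k-1}=n^2\omega^{-4s-1}\ge1$. It gives $\mathcal V_k\le CL\rho^2$. By (10), the frequencies $|t|>\omega$ contribute $O(\rho)$ to $\mathcal B_k$.

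By Lemma 2, a dyadic shell $|t|\asymp\tau\in[1,\omega]$ contributes at most
$$C\tau^{-2(s-k)}h(\tau)^{2\alpha}\big(\tau^2+1\{\alpha>1\}\tau^{2\alpha}\epsilon^{2\alpha-2}\big).$$
There are $O(L)$ shells. Up to constants, the bound is a sum of powers of $\tau$, so it suffices to check the endpoints.

At $\tau=1$ the bound is $C(n\rho)^{-4\alpha/d}$, which is at most $C\rho$ because $\rho\ge r_n$. At $\tau=\omega$ we have $h(\omega)^{-d}\asymp n^2\omega^{-4s-1}$. Thus $\omega\le n^{\kappa_1}$ gives $h(\omega)^\alpha\omega\le C$, and $\omega\le n^{\kappa_2}$ gives $h(\omega)\,\omega\,\epsilon^{1-1/\alpha}\lesssim1$. So the bound at $\tau=\omega$ is $\lesssim\rho$.

For $|t|\le1$, Lemma 2 gives the error $C|t|h(1)^\alpha$. These frequencies contribute $O(\rho)$, even with the weight $t^{-2}$. q.e.d.

The second construction uses the roughness of $f$ to choose the pilot. For $b\in\mathcal M$, let $\Delta_b=m-b$. Let $g_b$ and $G_b$ be the density and distribution function of $e^b=Y-b(Z)$. Put
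$$\mathcal E(b)=\iint\{f(y-\Delta_b(z))-g_b(y)\}^2\mu(dz)\,dy=\|f\|_2^2-\|g_b\|_2^2.$$
Define $\mathcal E'(b)$ by the same double integral with $F$ and $G_b$ in place of $f$ and $g_b$.

**Proposition 2.** *Let $s<1$, $\omega=n^{\min(\kappa_1,\kappa_3)}$ and $\rho=\omega^{-2s}$. There is a pilot with $\mathcal E(\hat m)+\mathcal E'(\hat m)\lesssim\rho$. With this pilot and $h\equiv1$, we have $\mathcal B_0+\mathcal B_{-1}\lesssim\rho$ and $\mathcal V_0\lesssim\rho^2$.*

*Proof.* By Fact A2, $\mathcal M$ has a $1/\omega$-net $\mathcal N$ with $\log|\mathcal N|\le V:=C\omega^{d/\alpha}$. The choice of $\omega$ gives

$$V/n+\sqrt{V\omega}/n\le C\rho. \tag{13}$$

The element $b_0\in\mathcal N$ nearest to $m$ has $\mathcal E(b_0)\le B^2\rho$.

Partition $\mathbb R$ into bins of length $1/\omega$. Let $\bar g_b$ be the binwise average of $g_b$, so that $\|\bar g_b-g_b\|_2^2\le C\rho$. Let $P'$ and $P''$ be the empirical measures of the first two blocks, and let $\hat g_b$ be the histogram of $e^b$ on the first block. Put
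$$M=2B\max(1,L^2\omega/n_0),\qquad\check g_b=\min(\hat g_b,M).$$
We take $\hat m$ to maximize $P''\check g_b(e^b)$ over $b\in\mathcal N$.

*Step 1.* We show that $D_b=\int(\check g_b-\bar g_b)^2g_b$ satisfies $\max_bD_b\lesssim(\omega+V)/n$. If $M>2B$, this follows from $D_b\le4BM$.

Let $M=2B$. Write $\pi_j\le B/\omega$ for the bin probabilities, and $\zeta_j$ for the value of $\sqrt{n_0/\omega}\,(\check g_b-\bar g_b)$ on bin $j$. We have $|\check g_b-\bar g_b|\le\min(|\hat g_b-\bar g_b|,2B)$, so Bernstein's inequality gives $Ee^{c\zeta_j^2}\le2$.

The positive and negative parts $\zeta_j^\pm$ are monotone functions of the bin counts. By Fact A3 and Jensen's inequality,
$$E\exp\Big\{c\sum_j\frac{\omega\pi_j}B(\zeta_j^\pm)^2\Big\}\le\prod_j2^{\omega\pi_j/B}=2^{\omega/B}.$$
Since $n_0D_b=\sum_j\omega\pi_j\zeta_j^2$, Markov's inequality and a union bound prove the claim.

*Step 2.* The variable $W=(P'+P''-2P)f(X)$ does not depend on $b$. From $\int\hat g_bg_b=P'\bar g_b(e^b)$ we get
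$$\begin{aligned}P''\check g_b(e^b)-W={}&\|\bar g_b\|_2^2-\int(\hat g_b-\check g_b)g_b\\&+(P'-P)\{\bar g_b(e^b)-f(X)\}+(P''-P)\{\check g_b(e^b)-f(X)\}.\end{aligned}$$
The functions in braces are bounded by $M$. Their second moments, conditional on the first block for the latter function, are at most $C(\mathcal E(b)+\rho)$ and $C(\mathcal E(b)+\rho+D_b)$.

Apply Bernstein's inequality, a union bound, Step 1 and (13). With probability tending to one, for all $b$, the last two terms together are bounded in absolute value by
$$C\sqrt{V(\mathcal E(b)+\rho+D_b)/n_0}+CMV/n_0\le\mathcal E(b)/2+L^C\rho.$$

The truncation term $\int(\hat g_b-\check g_b)g_b$ is nonnegative. For $b=b_0$ its mean is at most $\omega e^{-cL^2}$, again by Bernstein's inequality. Also $\|\bar g_b\|_2^2=\|f\|_2^2-\mathcal E(b)+O(\rho)$. Comparing the criterion at $\hat m$ and at $b_0$ gives $\mathcal E(\hat m)\lesssim\rho$.

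*Step 3.* Let $v$ and $\psi_\Delta$ be the variance and characteristic function of $\Delta(Z)$. Then $2\pi\mathcal E(\hat m)=\int|\psi|^2(1-|\psi_\Delta|^2)\,dt$, and $2\pi\mathcal E'(\hat m)$ is the same integral with the weight $t^{-2}$.

We always have $1-|\psi_\Delta(t)|^2\le t^2v$. For $|t|\le c$ we have $|\psi(t)|\ge1/2$ and, since $|\Delta|\le2B$, also $1-|\psi_\Delta(t)|^2\ge t^2v/2$. Hence $\mathcal E'(\hat m)\le Cv\le C\mathcal E(\hat m)$.

Finally, $\mathcal B_0+\mathcal B_{-1}\le\mathcal E(\hat m)+\mathcal E'(\hat m)+C\rho$, and $\mathcal V_0=2\omega/n^2\le2\rho^2$. q.e.d.

The third construction corrects the residuals for the variance $v$ of $\Delta(Z)$.

**Proposition 3.** *Let $s>k$, $\omega=n^{\min(\kappa_0,\kappa_4)}$ and $\rho=r_n+\omega^{-2(s-k)}$. Use the standard pilot and $h\equiv1$. Then $\mathcal B_k=o_P(1)$, and there is a statistic $\hat v$ such that*
$$\hat\theta_k+\hat v\,\hat\theta_{k+1}-\theta_k(F)-S_{n,k}\lesssim\rho.$$

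*Proof.* The first claim follows from (10) and $1-|\psi_\Delta(t)|^2\le t^2\epsilon^2$.

Let $\hat v$ be the U–statistic on the third block with kernel $e_ie_j\{\Pi_{h'}(Z_i,Z_j)-1\}$, where $h'\asymp n^{-2/(4\alpha+d)}$. Its conditional mean is $v-\|(I-\Pi_{h'})\Delta\|^2=v+O(r_n)$. Its conditional variance is $O(\epsilon^2/n+h'^{-d}/n^2)=O(r_n^2)$. So $\hat v-v\lesssim r_n$. Note that $\epsilon^4\le r_n\le\epsilon^2$ for large $n$, and that $\omega\epsilon\le L$.

From $|\psi_\Delta(t)|^2=1-t^2v+O(t^4\epsilon^4)$ we obtain
$$(1+t^2\hat v)|\psi_\Delta(t)|^2-1=O(t^4\epsilon^4+t^2|\hat v-v|).$$
By (10) and (12), the conditional bias is therefore
$$\lesssim\epsilon^4+r_n+\omega^{-2(s-k)}(1+\omega^4\epsilon^4+\omega^2r_n)\lesssim\rho.$$
The stochastic terms other than $S_{n,k}$ are
$$\lesssim(1+\epsilon^2\omega^2)\,\omega^{2k+1/2}/n+\epsilon^2n^{-1/2}(1+\omega^{2k+2-s}).$$
This is $\lesssim\rho$, because $\omega^{4s+1}\le n^2$ and $\epsilon n^{-1/2}\le Cr_n$. q.e.d.

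*Proof of (6), and of Theorem 2(a) for $\theta_k$.* If $4s\ge3+d/\alpha$, use Proposition 3. Otherwise
$$\kappa=\max\{\min(\kappa_1,\kappa_2),\min(\kappa_1,\kappa_3)\}.$$
If the first minimum attains the maximum, use Proposition 1. If it does not, then $\kappa_3>\kappa_2>\kappa_0$. By (9) we then have $s<1$ and $k=0$, and we use Proposition 2.

In every case the error differs from $S_{n,k}$ by a term $\lesssim r_n+n^{-2(s-k)\kappa}$. Under the assumptions of Theorem 2(a), this term is $o_P(n^{-1/2})$ and $s>2k$. Lemma 1 completes the proof. q.e.d.

## 4 Functionals of the form $T(F)=\int\varphi(F(x),f(x))\,dx$

*Proof of Theorem 2(a) for $T$.* After multiplication by a cutoff function, we may assume that $\varphi$ has compact support.

*Step 1.* If $\max(s_1,s_3)<s<1$, take $\hat m$, $\omega$ and $A$ from Proposition 2. Otherwise take them from Proposition 1 with $k=0$. We claim that in this second case

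$$s>s_2\qquad\text{and}\qquad3\min(s,1)\kappa_0>1/2. \tag{14}$$

If $s\le s_3$, the first inequality follows from $s>s_0^*$. If $s>s_3$, then $s\ge1$ and $s>(1+s_3)/2>s_2$.

For $s\ge1$, the second inequality is just $\alpha>d/4$. For $s<1$ we have $s_1<s\le s_3$, so that $d>\alpha$. Then $6s>\frac32(1+d/\alpha)>2+d/\alpha=1/\kappa_0$. This proves (14).

In both cases, therefore, $\omega\ge n^{1/(4s)}$ and

$$\mathcal B_0+\mathcal B_{-1}+\mathcal V_0^{1/2}\lesssim n^{-1/2-c}. \tag{15}$$

*Step 2.* Let $g$ and $G$ be the marginal density and distribution function of a residual. Let $K$ be an even Schwartz kernel whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. Let $\tilde g$ be the corresponding kernel estimator of $g$ from the third block, with bandwidth $1/\omega'$, where $\omega'=\min(n^{1/(4s)},n^{1/(2s+1)})$. Let $\tilde G$ be its primitive. Put
$$\delta_0(z,y)=F(y-\Delta(z))-\tilde G(y),\qquad\delta_1(z,y)=f(y-\Delta(z))-\tilde g(y).$$
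Both functions tend to zero in $L_2$, in probability. Since $\omega'\le\omega$ and $\Pi_h$ preserves constants,

$$\|(I-A)\delta_0\|_2^2=\mathcal B_{-1},\qquad\|(I-A)\delta_1\|_2^2=\mathcal B_0. \tag{16}$$

We claim that

$$\iint_{|y|\le L^2}(|\delta_0|^3+|\delta_1|^3)\,\mu(dz)\,dy\lesssim n^{-1/2-c}. \tag{17}$$

By Rosenthal's inequality, the third absolute moments of $(\tilde g-g)(y)$ and $(\tilde G-G)(y)$ are at most $C(\omega'^{-s}+\sqrt{\omega'/n_0})^3$. This is $\lesssim n^{-1/2-c}$, because $s>1/4$.

It remains to treat $f(y-\Delta(z))-g(y)$ and $F(y-\Delta(z))-G(y)$. For the standard pilot they are $O(\epsilon^{\min(s,1)})$, and (14) applies. For the pilot of Proposition 2 they are bounded, and their squared norms are $\lesssim\rho$. This proves (17).

*Step 3.* For $a,b\in\{0,1\}$, let $\tilde\varphi$, $\tilde\varphi_a$ and $\tilde\varphi_{ab}$ denote $\varphi$ and its derivatives at $(\tilde G(y),\tilde g(y))$, multiplied by $1\{|y|\le L^2\}$.

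Translation invariance gives $T(F)=\int T(F(\cdot-\Delta(z)))\,\mu(dz)$. The region $|y|>L^2$ contributes $O(e^{-cL^2})$ to this integral. By Taylor's formula and (17),

$$T(F)=\int\tilde\varphi\,dy+\sum_a\langle\delta_a,\tilde\varphi_a\rangle+\frac12\sum_{a,b}\langle\delta_a,\tilde\varphi_{ab}\delta_b\rangle+o_P(n^{-1/2}). \tag{18}$$

For square integrable $v(z,y)$, define
$$\xi_{0,i}(v)=\int(1\{e_i\le y\}-\tilde G(y))\,v(Z_i,y)\,dy,\qquad\xi_{1,i}(v)=v(Z_i,e_i)-\int\tilde g(y)\,v(Z_i,y)\,dy.$$
Given the blocks, $E\xi_{a,i}(v)=\langle\delta_a,v\rangle$. With probability tending to one, $\|\tilde g\|_2$ and $\|\tilde G-1_{[0,\infty)}\|_2$ are bounded. The Cauchy–Schwarz inequality and $p\le B$ then give

$$E\xi_{a,i}(v)^2\le C\|v\|_2^2. \tag{19}$$

Write $w$ for multiplication by $\tilde\varphi_{ab}$, and put $M_{ab}=wA+Aw-AwA$. This operator has bounded norm. Its kernel has squared $L_2$ norm at most $CL^2n^2\mathcal V_0$. Our estimator is
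$$\hat T=\int\tilde\varphi\,dy+\frac1N\sum_{a}\sum_i\xi_{a,i}(\tilde\varphi_a)+\frac1{2N(N-1)}\sum_{a,b}\sum_{i\ne j}(\xi_{a,i}\otimes\xi_{b,j})(M_{ab}),$$
where the two functionals act on the two arguments of the kernel.

Since $w-M_{ab}=(I-A)w(I-A)$, (16) shows that the last sum estimates the quadratic term of (18) with conditional bias $O(\mathcal B_0+\mathcal B_{-1})$. Apply (19) in each argument and use Hoeffding's variance formula. The conditional variance is then at most
$$C(\|\delta_0\|_2^2+\|\delta_1\|_2^2)/n+CL^2\mathcal V_0=o_P(1/n).$$
Together with (15), this gives
$$\hat T-T(F)=(P_N-P)\tilde\ell(e)+o_P(n^{-1/2}),\qquad\tilde\ell(x)=\tilde\varphi_1(x)+\int_x^\infty\tilde\varphi_0\,dy.$$

Finally, $\ell_F(X)=\ell_{F(\cdot-\Delta(Z))}(e)$. The function $\varphi_1$ is Lipschitz, and $|\nabla\varphi_0(u,y)|\le C|y|$. Hence, by the Cauchy–Schwarz inequality,
$$P\{\tilde\ell(e)-\ell_F(X)\}^2\le C(\|\delta_0\|_2^2+\|\delta_1\|_2^2)+o(1)=o_P(1).$$
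As $N/n\to1$, (8) follows. q.e.d.

## 5 Lower bounds

Let $\Gamma$ be white noise on $\mathbb R^d$ convolved with a nonnegative smooth function of unit $L_2$ norm supported in $[-1/2,1/2]^d$. It is a smooth stationary Gaussian field of unit variance. Its covariance function $r\ge0$ satisfies $1-r(x)\ge c\min(1,|x|^2)$. Color the unit lattice cubes with $2^d$ colors, according to the parities of their coordinates. The restrictions of $\Gamma$ to cubes of one color are independent.

Let $J$ be an integer with $\log J\asymp L$. Let $\Gamma_h$ be independent copies of $\Gamma$, and put
$$\sigma_h=h^\alpha/L^2,\qquad\lambda_h=J\sigma_h.$$
Let $h_-$ be the smallest dyadic number with $\lambda_h\ge L$. Then $h_-\asymp(L^3/J)^{1/\alpha}$ and $\lambda_{h_-}\asymp L$. For dyadic $h_+\in[h_-,1]$, define

$$D(z)=\sum_{h\text{ dyadic},\ h_-\le h\le h_+}\sigma_h\Gamma_h(z/h). \tag{20}$$

The sum has $O(L)$ terms. By Fact A5, each has expected Hölder norm $O(L^{-3/2})$. So $P(D\in\mathcal M)\to1$. For a vector $\eta$ of signs, put
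$$R_\eta(x)=\frac1J\sum_{j=J+1}^{2J}\eta_j\cos jx.$$
The next proposition is the key estimate.

**Proposition 4.** *Let $0<\vartheta\le n$. Assume that $h_+=h_-$, or that*

$$\max_{h_-\le h\le h_+}\vartheta^2h^{2d}(L/\lambda_h)^{d+1}\to0. \tag{21}$$

*Then, uniformly in $\eta$,*
$$\log E\exp\Big\{\vartheta\int R_\eta(D(z))\,\mu(dz)\Big\}\le C\vartheta^2\|R_\eta\|_\infty^2\,(Lh_+/\lambda_{h_+})^d+o(1).$$

*Proof.* Write $R=R_\eta$. Let $E_h$ denote conditional expectation given the fields $\Gamma_{h'}$ with $h'>h$, so that $E_{h_+}=E$.

*Step 1.* For every scale $h$ in (20),

$$|E_hR(D(z))|\le e^{-L^2/2},\qquad E_hR(D(z))^2\le\min\{\|R\|_\infty^2,\ C/\lambda_h\}, \tag{22}$$

$$|E_hR(D(z))R(D(z'))|\le e^{-cL^2}\qquad\text{if }|z-z'|\ge Lh/\lambda_h. \tag{23}$$

To prove these bounds, integrate over $\Gamma_h$ alone. The first follows from the form of the normal characteristic function. For the second, $\int_0^{2\pi}R^2=\pi/J$, and the density of $N(0,\sigma_h^2)$ modulo $2\pi$ is at most $C/\sigma_h$. For (23), if $j,j'>J$, then
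$$\sigma_h^2\operatorname{Var}\{j\Gamma(z/h)\pm j'\Gamma(z'/h)\}\ge2\lambda_h^2\{1-r((z-z')/h)\}\ge cL^2.$$

*Step 2.* For a dyadic cube $Q$ of side $h_-$, put $S_Q=\vartheta\int_QR(D)\,d\mu$. Apply Hölder's inequality over the colors, and use independence within each color. This gives

$$E_{h_-}\exp\Big(\sum_QS_Q\Big)\le\prod_Q\big(E_{h_-}e^{2^dS_Q}\big)^{2^{-d}}. \tag{24}$$

We have $|S_Q|\le C\vartheta h_-^d\|R\|_\infty$. By (22), $\sum_Q|E_{h_-}S_Q|\le ne^{-L^2/2}$. If $h_+=h_-$, Hoeffding's lemma now gives the result.

Assume (21) from now on. At $h=h_-$ it gives $\vartheta h_-^d\to0$, so that $2^d|S_Q|\le1$ for large $n$. Put $U_h=\sum_QE_hS_Q^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, (24) yields

$$E\exp\Big(\sum_QS_Q\Big)\le(1+o(1))\,E\exp(2^dU_{h_-}). \tag{25}$$

*Step 3.* For a dyadic cube $Q'$ of side $h$, put $W_{Q'}=\sum_{Q\subset Q'}E_hS_Q^2$. By (22), (23) and the Cauchy–Schwarz inequality,

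$$0\le W_{Q'}\le C\vartheta^2h^d\big[(Lh/\lambda_h)^d\min\{\|R\|_\infty^2,1/\lambda_h\}+e^{-cL^2}\big]. \tag{26}$$

By (21), all the $W_{Q'}$, at all scales, are therefore bounded by a nonrandom $w_n$ with $Lw_n\to0$.

For $h<h_+$, group the terms of $U_h=\sum_{Q'}W_{Q'}$ according to the parent cube of side $2h$. Each group sum lies in $[0,2^dw_n]$. Given the fields at scales above $2h$, it depends only on the restriction of $\Gamma_{2h}(\cdot/(2h))$ to the parent cube. Also $E_{2h}U_h=U_{2h}$.

Apply the coloring argument again, with the inequality $e^y\le1+(1+y_0)y$ for $0\le y\le y_0\le1$. We obtain
$$E_{2h}e^{xU_h}\le\exp\{x(1+4^dxw_n)U_{2h}\},\qquad0\le4^dxw_n\le1.$$
Start from $x=2^d$ in (25) and iterate. There are $O(L)$ steps and $Lw_n\to0$, so $x$ stays below $2^{d+1}$. Thus
$$E\exp\Big(\sum_QS_Q\Big)\le(1+o(1))\exp(2^{d+1}U_{h_+}).$$
Summing (26) over the cubes of side $h_+$ finishes the proof. q.e.d.

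We also need suitable reference densities.

**Lemma 3.** *Let $\chi$ be continuous and not identically zero on $[0,1]\times[0,\infty)$, with $\chi(u,y)=O(y^2)$ as $y\to0$, uniformly in $u$. Then $\int\chi(F,f)\,dx\ne0$ for some $F=\nu*N(0,v)$, where $\nu$ has compact support and $v>0$.*

*Proof.* Let $j$ be positive and continuous on $[0,1]$. The law $\nu$ with quantile function $u\mapsto\int_0^udt/j(t)$ has compact support and a bounded density. For this law the integral equals $\int_0^1\chi(u,j(u))/j(u)\,du$.

Let $j$ tend boundedly to $y1_{[u_1,u_2]}$. The integral then tends to $y^{-1}\int_{u_1}^{u_2}\chi(u,y)\,du$, which is nonzero for suitable $y,u_1,u_2$. Fix a $j$ for which the integral is nonzero. As $v\to0$, the density of $\nu*N(0,v)$ stays bounded and converges in $L_2$ to that of $\nu$. So the integral remains nonzero for small $v$. q.e.d.

*Proof of (7).* Let $\Phi$ be $\theta_k$, or $T$ with $k=0$. For each of the three terms in $\gamma_k$ we construct two priors with the following properties. They give mass tending to one to the model. The total variation distance between the two laws of the data tends to zero. The values of $\Phi$ under the two priors are separated by the claimed rate, up to a power of $L$. The usual testing argument then gives (7).

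*Step 1: the terms $n^{-1/2}$ and $r_n$.* There is a compactly supported $\nu$ such that $v\mapsto\Phi(\nu*N(0,v))$ has a nonzero derivative at some $v>0$. For $\theta_k$, take a point mass. For $T$, apply Lemma 3 with $\chi=\varphi$, and note that the functional tends to zero as $v\to\infty$.

Taking $m=0$ and changing $v$ by $n^{-1/2}/L$ gives the first term.

For the second, let $h=n^{-2/(4\alpha+d)}$. Compare $m=\sigma_h\Gamma(\cdot/h)$ and $F=\nu*N(0,v)$ with $m=0$ and $F=\nu*N(0,v+\sigma_h^2)$. Given the design, the covariance matrices of the Gaussian parts of $(Y_i)$ agree on the diagonal. The squared Hilbert–Schmidt norm of their difference has mean $O(n^2h^d\sigma_h^4)=O(L^{-8})$. By Fact A5, the total variation distance tends to zero. The separation is at least $c\sigma_h^2=cr_n/L^4$.

*Step 2: oscillating error densities.* We use a density
$$f_0=\nu*N(0,1)*\mathrm{Unif}[0,2\pi].$$
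For $\theta_k$, let $\nu$ be a point mass. For $T$, we require that the $2\pi$-periodization of $w=\varphi_{11}(F_0,f_0)f_0^2$ has no zero.

To arrange this, take $\nu*N(0,v)$ from Lemma 3 with $\chi=y^2\varphi_{11}$, and convolve it with $\mathrm{Unif}[0,2\pi\delta]$. As $\delta\to0$, the Riemann sums $2\pi\delta\sum_lw(x+2\pi\delta l)$ converge to a nonzero limit, uniformly in $x$. Fix a small $\delta\le\sqrt v$, rescale the responses by $1/\delta$, and absorb the excess normal variance into $\nu$. This changes $B$ and replaces $\varphi$ by $\delta\varphi(u,y/\delta)$, which again satisfies Condition IV.

With $C_0$ a large constant, put
$$J=\lceil n^\kappa L^{C_0}\rceil,\qquad a=J^{-s}/L,\qquad g_\xi=a\sqrt{2J}\,R_\xi,\qquad f_\xi=f_0(1+g_\xi).$$
Let $\Xi$ be the set of sign vectors $\xi$ with $\|g_\xi\|_\infty\le J^{-s}$. By Fact A4, it contains a proportion $1-o(1)$ of all sign vectors.

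For $\xi\in\Xi$, $f_\xi$ is a density, because the Fourier transform of $f_0$ vanishes at the nonzero integers. Bernstein's inequality for trigonometric polynomials gives $\|g_\xi^{(j)}\|_\infty\le(2J)^jJ^{-s}$. Hence $f_\xi$ satisfies Condition III when $B$ is large.

Next we show that

$$|\Phi(F_\xi)-\Phi(F_0)|\ge ca^2J^{2k}=cJ^{-2(s-k)}/L^2,\qquad\xi\in\Xi. \tag{27}$$

The linear term in the expansion of $\Phi$ is the integral of $g_\xi$ against a fixed Schwartz function. It is therefore smaller than any power of $1/J$. Also $\int_0^{2\pi}(g_\xi^{(j)})^2\asymp a^2J^{2j}$.

For $\theta_k$, the function $(f_0g_\xi)^{(k)}$ differs from $f_0g_\xi^{(k)}$ by $O(aJ^{k-1})$ in $L_2$, and (27) follows.

For $T$, the Fourier transform of $f_0g_\xi$ vanishes at zero. On $|t|\le J/2$ its derivative is smaller than any power of $1/J$. Hence $\|F_\xi-F_0\|_2=O(a/J)$. Taylor's formula gives
$$T(F_\xi)-T(F_0)=\tfrac12\int wg_\xi^2+o(a^2),$$
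and (27) follows from the choice of $f_0$.

*Step 3: the priors.* Let $h_0$ be the largest dyadic number not exceeding $n^{-1/(2\alpha+d)}$. By (5) and (9), one of the following cases occurs.

(i) $\kappa=\kappa_4$. We put $D=0$.

(ii) $\kappa=\max(\kappa_0,\kappa_1)$. We use (20) with $h_+=h_-$.

(iii) $\kappa_0<\kappa=\max(\kappa_2,\kappa_3)<\kappa_1$, so that $\alpha<d$. We use (20) with $h_+=h_0$.

In cases (ii) and (iii), $\kappa\ge\kappa_0$ ensures that $h_-\le h_0$. Under both priors, $m=D$. Under the first, $f=f_0$. Under the second, $f=f_\xi$, with $\xi$ uniform on $\Xi$ and independent of $D$. Call the resulting laws of the data $\mathbb P_0$ and $\mathbb P_1$.

Let $\Sigma$ be the covariance matrix of $(D(Z_i))_{i\le n}$ given the design. With probability tending to one, each $Z_i$ has at most $Cnh_0^d$ design points within sup-norm distance $h_0$. The row sums of $\Sigma$ are then at most $Cnh_0^d\sum_{h\le h_0}\sigma_h^2\le CL^{-4}$. Thus $P(\|\Sigma\|\le1)\to1$.

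*Step 4: reduction to phases.* Let $u$ be a field distributed as $D/\sqrt2$. Consider the observations $(Z_i,\Theta_i)$, where
$$\Theta_i=u(Z_i)+\varepsilon_i\pmod{2\pi}.$$
Under $\mathbb Q_0$, the $\varepsilon_i$ are i.i.d. uniform on the circle. Under $\mathbb Q_1$, $\xi$ is uniform on $\Xi$ and, given $\xi$, the $\varepsilon_i$ are i.i.d. with density $(1+g_\xi)/(2\pi)$. We claim that

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)+P(\|\Sigma\|>1). \tag{28}$$

If $\|\Sigma\|\le1$, then $H=\Sigma(I+\Sigma)^{-1}\succeq\Sigma/2$. Draw in turn
$$Y^0\sim N(0,I+\Sigma),\qquad b\sim N(HY^0,\ H-\Sigma/2),\qquad\zeta_i\text{ i.i.d. with law }\nu.$$
Let $Y_i$ be the point of $[Y_i^0+\zeta_i,\ Y_i^0+\zeta_i+2\pi)$ that is congruent to $\Theta_i+b_i$. This randomization uses only the observations $(Z_i,\Theta_i)$.

Put $m_i=b_i+u(Z_i)$. Given the design, the Gaussian vector $(m_i)$ has covariance $H(I+\Sigma)H+H=\Sigma$. Its covariance with $Y^0$ is also $\Sigma$. So $(m_i)$ and $(Y^0_i-m_i)$ are independent, with laws $N(0,\Sigma)$ and $N(0,I)$. They are also independent of $\xi$ and of the $\varepsilon_i$.

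Now $X_i=Y_i-m_i$ is the point of $[X_i^0,X_i^0+2\pi)$ congruent to $\varepsilon_i$, where $X_i^0=Y_i^0-m_i+\zeta_i$ has law $\nu*N(0,1)$. Under $\mathbb Q_1$ and given $\xi$, the $X_i$ are therefore i.i.d., independent of $(m_i)$, with density
$$P(x-2\pi<X_1^0\le x)\,\frac{1+g_\xi(x)}{2\pi}=f_\xi(x).$$
Under $\mathbb Q_0$ the density is $f_0$. So for each such design, the randomization carries the conditional law under $\mathbb Q_j$ to that under $\mathbb P_j$, for $j=0,1$. This proves (28).

*Step 5: the second moment.* Under $\mathbb Q_0$ the $\Theta_i$ are i.i.d. uniform and independent of the design. For independent copies $(\xi,u)$ and $(\xi',u')$,
$$\frac1{2\pi}\int_0^{2\pi}\{1+g_\xi(x-u(z))\}\{1+g_{\xi'}(x-u'(z))\}\,dx=1+a^2R_\eta(u(z)-u'(z)),$$
where $\eta_j=\xi_j\xi_j'$. The field $u-u'$ has the law of $D$. Put $\vartheta=na^2$. Using $1+x\le e^x$ and then removing the restriction to $\Xi$, we obtain

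$$1+\chi^2(\mathbb Q_1,\mathbb Q_0)\le(1+o(1))\,E\exp\Big\{\vartheta\int R_\eta(D)\,d\mu\Big\}, \tag{29}$$

where $\eta$ is now a vector of independent symmetric signs.

In case (i), the expectation in (29) is at most $e^{\vartheta^2/(2J)}$, which tends to one.

In the other two cases, put $x_n=\vartheta^2(Lh_+/\lambda_{h_+})^d/J$. Substitution gives, with $C$ not depending on $C_0$,
$$x_n\le L^C(n^{\kappa_1}/J)^{4s+1+d/\alpha}\ \text{ in case (ii)},\qquad x_n\le L^C(n^{\kappa_2}/J)^{4s+1+d}\ \text{ in case (iii)}.$$
So $L^3x_n\to0$ when $C_0$ is large.

In case (iii) we must also verify (21). The quantity in (21) is proportional to a power of $h$, so it suffices to check the endpoints. At $h_-$ it is at most $(\vartheta h_-^d)^2$, and
$$\vartheta h_-^d\le L^C(n^{\kappa_3}/J)^{2s+d/\alpha}\to0.$$
At $h_+$ it equals $L^3x_nh_+^{d-\alpha}$, which tends to zero because $\alpha<d$.

By Proposition 4, Fact A4 and Jensen's inequality, the expectation in (29) is at most
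$$(1+o(1))\,E\exp(Cx_nJ\|R_\eta\|_\infty^2)\le(1+o(1))(CJ)^{Cx_n}\to1.$$
Hence $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$, by (28). Together with (27), this gives the third term of $\gamma_k$. Theorems 1 and 2 are proved. q.e.d.

## 6 Conclusion

Under Conditions I–III we have found the minimax exponent for the integrated squared derivatives of the error density, for all smoothness indices and dimensions. We have also located the efficiency threshold for these functionals and for all smooth functionals $\int\varphi(F,f)$. The latter include the variance constants of rank procedures with smooth scores.

Some questions remain open. We have not determined the powers of the logarithm, the behavior exactly at the threshold, or the rate for a general $T$ below it. Our estimators use $\alpha$, $s$, $B$ and the design law. The lower bounds remain valid when these are unknown, but we do not claim that they are then attained.

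## Appendix

The following standard facts are used above.

**Fact A1** (the rate of Stone (1982)). Assume Conditions I–III with $EX_1=0$, and let $h\asymp(L/n_0)^{1/(2\alpha+d)}$. The estimator $n_0^{-1}\sum_iY_i\Pi_h(\cdot,Z_i)$, computed on one block, has sup-norm error $O_P((L/n_0)^{\kappa_0})=o_P(\epsilon)$. Indeed, its bias is $O(h^\alpha)$, and Bernstein's inequality applies to each of its $O(h^{-d})$ coefficients. The standard pilot is the point nearest to this estimator in a finite $n^{-1}$-net of $\mathcal M$.

**Fact A2** (van der Vaart & Wellner (1996), Theorem 2.7.1). For $0<\delta\le1$, the ball $\mathcal M$ has a sup-norm $\delta$-net whose log-cardinality is at most $C\delta^{-d/\alpha}$.

**Fact A3** (Joag-Dev & Proschan (1983)). Let $N_j$ be multinomial counts, and let the functions $u_j\ge0$ be all nondecreasing or all nonincreasing. Then $E\prod_ju_j(N_j)\le\prod_jEu_j(N_j)$. When $u_j\ge1$, this extends to countably many cells by monotone convergence.

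**Fact A4** (the Salem–Zygmund bound). For independent symmetric signs, $E\exp(cJ\|R_\eta\|_\infty^2)\le CJ$. Indeed, $\sqrt JR_\eta(x)$ is subgaussian for each $x$, and $\|R_\eta\|_\infty$ is at most twice the maximum of $|R_\eta|$ over $CJ$ equally spaced points.

**Fact A5** (Gaussian bounds). For $0<h\le1$, the expected supremum over $[0,1/h]^d$ of the absolute value of any fixed derivative of $\Gamma$ is at most $C\sqrt{\log(2/h)}$. This follows from Gaussian concentration on unit cubes and a union bound. The same bound then holds for the expected $\alpha$-Hölder norm of $h^\alpha\Gamma(\cdot/h)$ on $[0,1]^d$.

Also, for positive definite matrices $S_0$ and $S_1$, the formula for the Gaussian Kullback–Leibler divergence and Pinsker's inequality give
$$\mathrm{TV}(N(0,S_0),N(0,S_1))\le C\,\|S_0^{-1/2}S_1S_0^{-1/2}-I\|_{HS}.$$
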